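# Optimal Panel Length for Learning Separated Mixed Multinomial Logits from Polynomially Many Decision Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Simchi-Levi and Yan study mixed multinomial logit (MMNL) models whose types have weight at least $\epsilon$ and are $\epsilon$-separated in Kolmogorov–Smirnov distance. Their method asks for order $\epsilon^{-2}$ repeated choices per decision maker. We determine how far this panel length can be reduced. Suppose there are $M$ items, at most $K\le1/\epsilon$ types, and $N$ decision makers, where $\epsilon$ is small and $\epsilon^{-C}\le N\le\exp(\exp\sqrt{\log K})$ for a universal constant $C$. Then the necessary and sufficient panel length is

$$\Theta\left(\frac{\log\min\{M,\log K\}}{\epsilon^2\log N}\right).$$

The lower bound combines hard instances at many scales of the item ordering. The matching upper bound rests on a quantitative linear independence theorem for tensor powers of separated distributions. It is information-theoretic, as the estimator uses exhaustive search.

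## 1 Introduction

Mixed multinomial logit models describe a population as a collection of types, each with its own choice probabilities. They are often fitted to panel data, in which each of $N$ decision makers is observed for $T$ periods. The two dimensions of a panel have different costs. A retailer can enroll more households, but it cannot make a household shop more often.

Hu et al. [2022] proposed learning such models by comparing the empirical distribution functions of individual decision makers. For types that are $\epsilon$ apart, each comparison uses $T=O(\epsilon^{-2}\log(1/\delta))$ periods and errs with probability $\delta$. A learner, however, need not classify any individual. A large population might therefore compensate for a short panel.

We make two contributions. First, we prove a lower bound on $T$ that applies to every estimator and grows with the numbers of items and types. Second, we match it up to a universal constant in the range stated in the abstract. In particular, take a sufficiently large polynomial population and leave the number of types unrestricted. Then $\epsilon^{-2}$ can be improved by a factor of exactly $\Theta(\log(1/\epsilon))$ when $M$ is fixed, and by exactly $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ when $M\ge\log(1/\epsilon)$.

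### 1.1 Preliminaries

The items $[M]=\{1,\dots,M\}$, $M\ge2$, have known feature vectors $z_y$. Type $k$ has weight $\alpha_k$, preference vector $\beta_k$, and choice probabilities $q_k(y)\propto\exp(\beta_k^\top z_y)$. Each decision maker independently draws a type and then makes $T$ independent choices. Thus the data from a model $\mu=(\alpha_k,q_k)_k$ are $N$ independent draws from

$$P_\mu=\sum_k\alpha_kq_k^{\otimes T}.$$

Appendix A.4 also treats a population of fixed composition.

The Kolmogorov–Smirnov (KS) distance is $D_{\rm KS}(p,q)=\max_x|\sum_{y\le x}(p(y)-q(y))|$. We write $\|\cdot\|$ for the Euclidean norm. A *dyadic* number is an element of $\{1,2,4,\dots\}$. Logarithms are natural. The letter $C$ denotes a universal constant whose value may change, and "small" means below a universal constant.

### 1.2 Background

#### 1.2.1 Related Work

Without separation, $2K-1$ observations per individual are necessary and sufficient to identify $K$ types [Rabani et al., 2014; Vandermeulen and Scott, 2015]. At panel length $O(K)$, exponentially many individuals can be required [Rabani et al., 2014]. Gordon et al. [2023] give nearly matching sample bounds for mixtures of product distributions with $2K-1$ observed variables.

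The closest result is due to Vinayak et al. [2019], following Tian et al. [2017]. For two items, they show that the mixing distribution can be estimated in Wasserstein distance at the optimal rate $1/\sqrt{T\log N}$, when $T$ lies between order $\log N$ and a small power of $N$. Setting this rate equal to $\epsilon$ gives the order of our threshold at $M=2$. What is new here is the sharp dependence on $M$ and $K$, including an upper bound that is uniform in $M$.

#### 1.2.2 Gaussian Mixtures

For $K$ spherical Gaussians, the Euclidean separation needed for polynomial sample complexity is of order $\sqrt{\log K}$ in high dimension [Regev and Vijayaraghavan, 2017]. In dimension one, order $1/\sqrt{\log K}$ suffices [Moitra, 2015]. In low dimension $d$, Qiao et al. [2022] locate the threshold at $d/\sqrt{\log K}$, up to a doubly logarithmic factor. Each single scale of our construction is a discrete analogue of their lower bound. We show that under KS separation all scales are equally hard and their contributions add in the exponent.

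We borrow several standard tools:

- moment comparison in $\chi^2$ distance (see Wu and Yang [2020]);
- localization by sample splitting [Han et al., 2018];
- splitting items to flatten a distribution [Rabani et al., 2014];
- products of sinc functions [Ingham, 1934];
- entropy estimates made scale by scale [Birman and Solomjak, 1967].

#### 1.2.3 Motivation

Hu et al. [2022, Appendix A.2.2] argue that more items should require longer panels, but leave the dependence implicit. Theorem 1 identifies it: in the range we consider, the required length grows like $\log M$ until $M$ reaches $\log K$, and then stops growing.

Their analysis of the weights also infers linear independence of the $q_k$ from KS separation. This inference fails for three collinear vectors, and we use none of their results. Theorem 4 supplies a valid substitute, with tensor powers in place of the vectors themselves.

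### 1.3 Main Results

We adopt the model class and the recovery criterion of Hu et al. [2022].

**Definition 1.** *An MMNL is $\epsilon$-standard if $\alpha_k\ge\epsilon$ and $\|\beta_k\|_\infty\le1/\epsilon$ for all $k$, and $D_{\rm KS}(q_k,q_l)\ge\epsilon$ for all $k\ne l$. An output $(\hat\alpha_j,\hat q_j)_j$ recovers the model if some map $\pi$ from output indices to types satisfies*

$$\|\hat q_j-q_{\pi(j)}\|<\epsilon\quad\forall j,\qquad\Big|\sum_{j:\pi(j)=k}\hat\alpha_j-\alpha_k\Big|<\epsilon\quad\forall k.$$

Let $T^*(\epsilon,M,K,N)$ be the least $T$ at which some estimator, given $N$ decision makers, recovers every $\epsilon$-standard MMNL with $M$ items and at most $K$ types with probability at least $2/3$. The choice $K=\lfloor1/\epsilon\rfloor$ imposes no restriction. Throughout,

$$\Lambda=\log\min\{M,\log K\}.$$

**Theorem 1.** *There is a universal constant $C$ such that, for small $\epsilon$, all $M\ge2$, all $K\le1/\epsilon$, and all $N$ with $\epsilon^{-C}\le N\le\exp(\exp\sqrt{\log K})$,*

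$$\frac{\Lambda}{C\epsilon^2\log N}\le T^*(\epsilon,M,K,N)\le\frac{C\Lambda}{\epsilon^2\log N}.$$

Section 2 constructs the hard instances, and Section 3 gives the estimator. Section 4 states the results behind its guarantee. All proofs are in the appendix.

## 2 Hard Instance Construction

### 2.1 Haar Coordinates

Let $D=2^L\ge2$, and let $u$ be the uniform distribution on $[D]$. For dyadic $d<D$, divide $[D]$ into $d$ equal consecutive blocks. Let $h_{d,i}$ equal $\sqrt d$ on the first half of block $i$, $-\sqrt d$ on its second half, and zero elsewhere. Together with the constant function, these form an orthonormal basis of $L^2(u)$.

Every distribution on $[D]$ can therefore be written as

$$r_\theta(y)=\frac{1+\langle\theta,h(y)\rangle}{D},\qquad\theta=(\theta_d)_d,\quad\theta_d\in\mathbb R^d.$$

We call $d$ the *scale*, and define $\|\theta\|_*=\sum_dd^{-1/2}\|\theta_d\|_\infty$. Below, $a$ is a multi-index of total degree $|a|$, and $(T)_j=T(T-1)\cdots(T-j+1)$.

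**Lemma 1.** *For distributions $r_\theta,r_{\theta'}$, we have $\|r_\theta-r_{\theta'}\|=\|\theta-\theta'\|/\sqrt D$ and*

$$\max_d\frac{\|\theta_d-\theta'_d\|}{4d}\le D_{\rm KS}(r_\theta,r_{\theta'})\le\frac12\|\theta-\theta'\|_*.\tag{1}$$

*For real coefficients $c_\theta$ on a finite set,*

$$\Big\|\sum_\theta c_\theta\frac{r_\theta^{\otimes T}}{u^{\otimes T}}\Big\|_{L^2(u^{\otimes T})}^2=\sum_{|a|\le T}\frac{(T)_{|a|}}{a!}\Big(\sum_\theta c_\theta\theta^a\Big)^2.\tag{2}$$

*For any finite set of real vectors $\theta$ and any $j\ge0$,*

$$\sum_{|a|=j}\frac1{a!}\Big(\sum_\theta c_\theta\theta^a\Big)^2\le\|c\|_1^2\,\frac{\max_\theta\|\theta\|^{2j}}{j!}.\tag{3}$$

### 2.2 A Single Scale

Fix an integer $m\ge D$. In the ball of radius $64m\epsilon$ in $\mathbb R^d$, take a maximal set with pairwise distances at least $8d\epsilon$. Comparing volumes shows that its size is at least

$$(8m/d)^d>(2em/d)^d\ge\binom{m+d}{d}.$$

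Let $S_d$ consist of $\binom{m+d}{d}+1$ of these points. There are only $\binom{m+d}{d}$ monomials of degree at most $m$. Hence some $c_d:S_d\to\mathbb R$ with $\|c_d\|_1=1$ satisfies

$$\sum_{v\in S_d}c_d(v)v^a=0\qquad(|a|\le m).\tag{4}$$

Neither the radius nor the degree $m$ depends on $d$. The larger separation that (1) demands at scale $d$ is offset by the larger dimension.

### 2.3 Construction and Properties

We use the scales $\mathcal D=\{2^j:\lfloor L/2\rfloor\le j<L\}$ and set $\theta_d=0$ at all others. Define

$$S=\prod_{d\in\mathcal D}S_d,\qquad c_\theta=\prod_{d\in\mathcal D}c_d(\theta_d).$$

Since $\|c\|_1=1$ and $\sum_\theta c_\theta=0$, the positive and negative parts $c^\pm$ each have mass $1/2$. Let $\theta^*$ maximize $c_\theta$, and put

$$\alpha^\pm=c^\pm+\tfrac12\,\mathrm{Uniform}(S\setminus\{\theta^*\}).$$

If $M=D$, let $q_\theta=r_\theta$. If $M>D$, let $q_\theta$ equal $r_\theta/2$ on $[D]$ and spread the remaining mass equally over the other items. The model $\mu^\pm$ gives weight $\alpha^\pm_\theta$ to $q_\theta$. The type $\theta^*$ is present in $\mu^+$ and absent from $\mu^-$.

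**Theorem 2** (Lower Bound). *Let $\epsilon$ be small, let $2\le D=2^L\le M$, and let $m\ge D$ satisfy $(m+2)^D\le\epsilon^{-1/4}$. Then $\mu^+$ and $\mu^-$ are $\epsilon$-standard MMNLs with the same features. Each has at most $(m+2)^D$ types, all of weight at least $\epsilon^{1/4}/2$. No output recovers both. Moreover,*

$$\|P_{\mu^+}-P_{\mu^-}\|_1\le e^{-mL/4}\qquad\text{whenever}\quad T\le\frac{2^{-15}}{m\epsilon^2}.$$

The factor $L$ in the exponent is the gain from combining scales. Its price is a number of types exponential in $D$, which is why $\log\log K$ appears in Theorem 1.

## 3 Estimation Algorithm

The estimator first merges light items, so that its sample size does not depend on $M$ except through $\Lambda$. It then applies the minimum distance method of Yatracos [1985] to whole choice histories. The tolerances $\xi$ and $\zeta$ are set in Appendix A.3.

**Algorithm 1: Minimum distance estimation on merged items**

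1. Compute the empirical distribution function of the first choices of half the decision makers. For each positive integer $i\le1/\xi$, mark the first item at which it reaches $i\xi$.
2. Make each marked item a block, and each maximal run of unmarked items a block. Replace every choice of the remaining decision makers by its block. Let $\hat P$ be the empirical distribution of their histories.
3. Let $\mathcal C$ be the class of mixtures of distributions on the blocks with at most $K$ types, weights at least $\epsilon$, and KS separation at least $\epsilon/2$. Take a smallest $\zeta/6$-net $\mathcal N\subset\mathcal C$ for the distance $\|P_\nu-P_{\nu'}\|_1$.
4. Choose $\hat\nu\in\mathcal N$ minimizing $\max_E|P_{\hat\nu}(E)-\hat P(E)|$, where $E$ ranges over the sets $\{P_\nu>P_{\nu'}\}$ with $\nu,\nu'\in\mathcal N$.
5. Output $\hat\nu$, spreading the probability of each block equally among its items.

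**Theorem 3** (Upper Bound). *Let $\epsilon$ be small, $8\le K\le1/\epsilon$, $0<\eta\le\epsilon/4$, $0<\delta<1$, and $T\ge\epsilon^{-9/5}$. Suppose that*

$$N\ge\eta^{-C}\exp\Big(\frac{C\Lambda}{T\epsilon^2}\Big)\log\frac2\delta.$$

*For every $\epsilon$-standard MMNL with at most $K$ types, the following holds with probability at least $1-\delta$. Algorithm 1 outputs the correct number of types and, after relabeling, $D_{\rm KS}(\hat q_k,q_k)\le\eta$ and $|\hat\alpha_k-\alpha_k|\le\eta$ for all $k$.*

## 4 Theory of the Estimation Algorithm

We must show that no separated family admits substantially more cancellation than the one in Section 2. We first bound the possible cancellation and then convert that bound into a guarantee on the parameters.

**Robust Independence.** For an entire function $F(x)=\sum_af_ax^a$ with real coefficients, define the Fock norm

$$\|F\|_\sigma^2=\sum_aa!\,\sigma^{|a|}f_a^2.$$

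In view of (2), this measures the statistical cost of evaluating $F$. The next lemma isolates one point of a separated set at a cost of $O(\sigma)$ per scale in the exponent.

**Lemma 2.** *Let $K\ge8$. Let $X\subset\mathbb R^{D-1}$ contain $0$ and have at most $K$ points, at pairwise $\|\cdot\|_*$-distance at least $1$. There is an entire function $F$ with $F(0)=1$ and $\sum_{x\in X\setminus\{0\}}|F(x)|\le1/4$ such that, for every $\sigma>0$,*

$$\log\|F\|_\sigma^2\le C\big(\sigma\log\min\{D,\log K\}+\log K\big).$$

We apply the lemma after removing distant types with a likelihood test and making one type uniform by a randomized relabeling.

**Theorem 4.** *Let $\Delta$ be small, $8\le K\le1/\Delta$, and $T\ge\Delta^{-7/4}$. Let $p_1,\dots,p_n$, $n\le K$, be distributions on $[M]$ at pairwise KS distance at least $\Delta$. For all real $c_1,\dots,c_n$,*

$$\Big\|\sum_kc_kp_k^{\otimes T}\Big\|_1\ge\frac{\max_k|c_k|}{B},\qquad B=K^C\exp\Big(\frac{C\Lambda}{T\Delta^2}\Big).$$

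**Sample Complexity.** Theorem 4 does not apply directly to the difference of two models, since a type of one may be arbitrarily close to a type of the other. The following lemma handles this.

**Lemma 3.** *Take $\epsilon,K,T$ as in Theorem 3. Let $t=\lfloor(T-1)/2\rfloor$, and let $B$ be the bound of Theorem 4 at length $t$ and $\Delta=\epsilon/4$. Suppose that $\nu,\nu'\in\mathcal C$ satisfy $\|P_\nu-P_{\nu'}\|_1\le\zeta$, and that $\kappa:=5tB^4\zeta/\epsilon<\epsilon/4$. Then their types can be matched bijectively so that matched types differ by at most $\kappa$, both in KS distance and in weight.*

## 5 Conclusion

For $\epsilon$-standard models in the range of Theorem 1, the optimal panel length has order $\Lambda/(\epsilon^2\log N)$. A large population can replace repeated observations, but only at a logarithmic rate, and a large choice set takes back part of the gain. We leave open whether this length can be attained in polynomial time, and what the sharp tradeoff is for $N>\exp(\exp\sqrt{\log K})$.

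# A Proofs

## A.1 Proofs for the Lower Bound

### A.1.1 Proof of Lemma 1

The Euclidean identity is Parseval's formula.

Let $G$ be the difference of the two distribution functions. If block $i$ at scale $d$ is $(x,x']$, then

$$\theta_{d,i}-\theta'_{d,i}=\sqrt d\,\big(2G(\tfrac{x+x'}2)-G(x)-G(x')\big).$$

Each of these $d$ coordinates is at most $4\sqrt d\,\|G\|_\infty$ in absolute value, which gives the first inequality in (1). The partial sums of $h_{d,i}/D$ vanish outside block $i$ and are bounded by $1/(2\sqrt d)$, which gives the second.

In $L^2(u^{\otimes T})$, the likelihood ratios of $r_\theta^{\otimes T}$ and $r_{\theta'}^{\otimes T}$ have inner product $(1+\langle\theta,\theta'\rangle)^T$. Expanding this power gives (2).

Finally, (3) follows from $(\sum c_\theta\theta^a)^2\le\|c\|_1\sum|c_\theta|\theta^{2a}$ and $\sum_{|a|=j}\theta^{2a}/a!=\|\theta\|^{2j}/j!$. ∎

### A.1.2 Proof of Theorem 2

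*The models are standard.* We have $|S_d|\le(m+1)^d+1\le(m+2)^d$, so $|S|\le(m+2)^D\le\epsilon^{-1/4}$. Every nonzero weight, including $\alpha^+_{\theta^*}$, is at least $1/(2|S|)\ge\epsilon^{1/4}/2\ge\epsilon$.

For $\theta\in S$,

$$|\langle\theta,h(y)\rangle|\le64m\epsilon\sum_{d\in\mathcal D}\sqrt d\le64m^2\epsilon\le64\epsilon^{3/4}\le\tfrac12.$$

Thus $r_\theta$ is a distribution with entries at least $1/(2D)$. For $y\le D$, take $z_y=e_y$ and $\beta_\theta(y)=\log r_\theta(y)$. If $M>D$, also take $z_y=-\log(M-D)e_{D+1}$ for $y>D$, and $\beta_\theta(D+1)=1$. This realizes $q_\theta$ as a logit vector with $\|\beta_\theta\|_\infty\le\log(2D)\le1/\epsilon$.

Distinct points of $S$ differ by at least $8d\epsilon$ at some scale $d\ge\sqrt{D/2}$. Passing from $r_\theta$ to $q_\theta$ at worst halves distances. Lemma 1 therefore gives

$$D_{\rm KS}(q_\theta,q_{\theta'})\ge\epsilon,\qquad\|q_\theta-q_{\theta'}\|\ge4d\epsilon/\sqrt D>2\epsilon.$$

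*No output recovers both.* Since $\alpha^+_{\theta^*}\ge\epsilon$, an output that recovers $\mu^+$ contains a vector within $\epsilon$ of $q_{\theta^*}$. That vector is more than $\epsilon$ away from every type of $\mu^-$.

*The panels are close.* We have $\alpha^+-\alpha^-=c$, and each $q_\theta$ is the image of $r_\theta$ under the same randomized map. Such a map contracts the $L^1$ norm. By Cauchy–Schwarz, (2), and the product form of $c$,

$$\|P_{\mu^+}-P_{\mu^-}\|_1^2\le\sum_a\frac{T^{|a|}}{a!}\Big(\sum_{\theta\in S}c_\theta\theta^a\Big)^2=\prod_{d\in\mathcal D}\ \sum_{a\in\mathbb Z_{\ge0}^d}\frac{T^{|a|}}{a!}\Big(\sum_{v\in S_d}c_d(v)v^a\Big)^2.$$

The assumption on $T$ gives $T(64m\epsilon)^2\le m/8$. By (3) and (4), each factor is at most

$$\sum_{j>m}\frac{(m/8)^j}{j!}\le\sum_{j>m}(e/8)^j\le e^{-m}.$$

There are at least $L/2$ factors. ∎

## A.2 Proofs for Robust Independence

### A.2.1 Proof of Lemma 2

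Throughout, $d<D$ and $s$ are dyadic. Put

$$\lambda=\lambda(d,s)=\max\{d/s,s/d\},\qquad R_{d,s}=\frac{s\lambda^{1/3}}{10},\qquad Q_s=\{x:\|x_d\|\le R_{d,s}\ \forall d\}.$$

**Step 1: counting points.** If $x\in Q_1$, then $\|x\|_*\le\frac1{10}\sum_dd^{-1/6}<1$. Hence $X\cap Q_1=\{0\}$. We claim that, for a universal $C_0\ge1$,

$$|X\cap Q_s|\le e^{C_0s}.\tag{5}$$

Fix $s$ and let $\tau_d=\lambda^{-1/12}/100$. For $x\in Q_s$, round each coordinate of $x_d/(\tau_d\sqrt d)$ toward zero, obtaining $w_d\in\mathbb Z^d$. Two points with the same rounding have $\|\cdot\|_*$-distance at most

$$2\sum_d\tau_d\le\frac4{100(1-2^{-1/12})}<1.$$

So rounding is injective on $X\cap Q_s$. Since $w_d$ is an integer vector,

$$\|w_d\|_1\le\|w_d\|^2\le V_d:=100s^2\lambda^{5/6}/d.$$

For any $y>0$, summing $e^{y(V_d-\|w\|_1)}$ over $w\in\mathbb Z^d$ shows that the logarithm of the number of possible $w_d$ is at most

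$$yV_d+d\log\Big(1+\frac2{e^y-1}\Big).$$

- If $d=s\lambda\ge s$, take $e^y=1+\lambda^2$. The bound is at most $s\big(100\lambda^{-1/6}\log(1+\lambda^2)+2/\lambda\big)$.
- If $d=s/\lambda<s$, take $y=\lambda^{-3}$. The bound is at most $(s/\lambda)\big(100+\log(1+2\lambda^3)\big)$.

Both expressions sum to $O(s)$ over dyadic $\lambda$. This proves (5).

**Step 2: the function.** Let $s_0$ be the least dyadic number that is at least $\log K$. Let $A=\lceil2C_0\rceil+3$ and $\operatorname{sinc}v=(\sin v)/v$. Define

$$F(x)=\prod_dF_d(x_d),\qquad F_d(x_d)=\prod_{s\le s_0}\operatorname{sinc}\Big(\frac{e\|x_d\|}{R_{d,s}}\Big)^{As}.$$

Because sinc is even and entire, $F$ extends to an entire function, and $F(0)=1$. At real points, every factor has absolute value at most $1$. If $x\notin Q_s$, one factor has absolute value at most $e^{-As}$.

Assign each $x\in X\setminus\{0\}$ to the largest $s\le s_0$ with $x\notin Q_s$. Points assigned to $s<s_0$ lie in $Q_{2s}$, so there are at most $e^{2C_0s}$ of them. At most $K\le e^{s_0}$ points are assigned to $s_0$. Therefore

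$$\sum_{x\in X\setminus\{0\}}|F(x)|\le\sum_se^{-3s}<\tfrac14.$$

**Step 3: its norm.** As a function of $\|x_d\|$, $F_d$ is the characteristic function of a sum of independent centered uniform variables. That sum is bounded in absolute value by

$$b_d=\sum_{s\le s_0}\frac{eAs}{R_{d,s}}=10eA\sum_{s\le s_0}\lambda^{-1/3}\le C\min\{1,(s_0/d)^{1/3}\}.\tag{6}$$

Hence $F_d(x_d)=\sum_j\gamma_j\|x_d\|^{2j}$ with $|\gamma_j|\le b_d^{2j}/(2j)!$.

For a homogeneous polynomial $P=\sum_af_ax^a$, we have $\sum_aa!f_a^2=P(\partial)P$. The Laplacian of $\|x_d\|^{2i}$ is $2i(d+2i-2)\|x_d\|^{2i-2}$. So the squared Fock norm of $\|x_d\|^{2j}$ is

$$\sigma^{2j}\prod_{i=1}^j2i(d+2i-2)\le\sigma^{2j}2^jj!\,(d+2j)^j.$$

Write $y_d=\sigma b_d^2$. We use $(2j)!\ge2^j(j!)^2$, $(d+2j)^j\le2^j(d^j+(2j)^j)$, and $j^j\le e^jj!$ to obtain

$$\|F_d\|_\sigma^2\le1+\sum_{j\ge1}\frac{(y_d^2d)^j}{(j!)^3}+\sum_{j\ge1}\frac{(2ey_d^2)^j}{(j!)^2}\le\exp\big(3(y_d^2d)^{1/3}+5y_d\big).$$

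The last inequality uses $\sum_{j\ge0}(v^j/j!)^p\le e^{pv}$ for $v\ge0$ and $p=2,3$.

The $F_d$ involve disjoint variables, so $\|F\|_\sigma^2=\prod_d\|F_d\|_\sigma^2$. By (6),

$$\sum_dy_d\le C\sigma\log\min\{D,\log K\},$$

and

$$\sum_d(y_d^2d)^{1/3}\le C\sigma^{2/3}\Big(\sum_{d\le s_0}d^{1/3}+s_0^{4/9}\sum_{d>s_0}d^{-1/9}\Big)\le C\sigma^{2/3}s_0^{1/3}\le C(\sigma+\log K).$$

Since $\min\{D,\log K\}\ge2$, the lemma follows. ∎

### A.2.2 Proof of Theorem 4

Relabel and rescale so that $c_1=1=\max_k|c_k|$. Summing out coordinates cannot increase the $L^1$ norm, and $e^\Lambda\le K$. We may therefore assume $T\le\Delta^{-2}$.

For a large universal constant $A_1\ge1$, set

$$t=\lfloor T/200\rfloor,\qquad\sigma=\frac{4e}{t\Delta^2},\qquad W=A_1(\sigma\Lambda+\log K),\qquad\rho^2=\frac Wt.$$

Then $K\le e^W$. Since $T\ge\Delta^{-7/4}$, we have $W=O(\Delta^{-1/4}\log(1/\Delta))$. For small $\Delta$, it follows that

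$$t\ge18W,\qquad\rho\le\Delta^{2/3}.\tag{7}$$

It suffices to show that the norm in the theorem is at least $e^{-62W}$.

**Step 1: removing distant types.** Call $k$ *near* if the Hellinger distance $\|\sqrt{p_k}-\sqrt{p_1}\|$ is at most $\rho$, and *far* otherwise. For far $k$,

$$\sum\min\{p_1^{\otimes(T-t)},p_k^{\otimes(T-t)}\}\le\Big(\sum_y\sqrt{p_1(y)p_k(y)}\Big)^{T-t}\le(1-\rho^2/2)^{199t}\le e^{-99W}.$$

Let $E$ be the set of histories of length $T-t$ that are at least as likely under $p_1$ as under every far $p_k$. Put $c'_k=c_k\,p_k^{\otimes(T-t)}(E)$. Then $|c'_k|\le1$ for all $k$, $|c'_k|\le e^{-99W}$ for far $k$, and $c'_1\ge1-e^{-98W}\ge3/4$.

Summing the first $T-t$ coordinates over $E$ gives

$$\Big\|\sum_kc_kp_k^{\otimes T}\Big\|_1\ge\Big\|\sum_{k\text{ near}}c'_kp_k^{\otimes t}\Big\|_1-e^{-98W}.\tag{8}$$

From here on, all indices are near.

**Step 2: making $p_1$ uniform.** Let $D$ be the least dyadic number that is at least $\min\{4M,1/\Delta\}$. Partition $[0,1]$ into consecutive intervals $I_y$ of lengths $p_1(y)/2+1/(2M)$. Apply the following randomized map independently to each choice:

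1. With probability $1/2$, replace the item by a uniformly random item.
2. Replace the resulting item $y$ by a uniform point of $I_y$.
3. Record which of $D$ equal consecutive cells contains that point.

Let $v_k$ be the density of the point under $p_k$, and let $r_k$ be the law of its cell. Then $v_1=1$ and $r_1=u$. Randomized maps do not increase Hellinger distance, so $\int(\sqrt{v_k}-1)^2\le\rho^2$ and $\|\sqrt{r_k}-\sqrt u\|\le\rho$.

We claim that $D_{\rm KS}(r_k,r_l)\ge\Delta/4$ for $k\ne l$. The function $G(x)=\int_0^x(v_k-v_l)$ has $\|G\|_\infty\ge\Delta/2$, and $D_{\rm KS}(r_k,r_l)=\max_i|G(i/D)|$. There are two cases.

- Suppose $D\ge4M$. The function $G$ is linear on intervals of length at least $1/(2M)$, so its slope is at most $4M\|G\|_\infty$ in absolute value. Moving from a maximizer of $|G|$ to the nearest grid point loses at most half its value.
- Otherwise $D\ge1/\Delta$. On any interval $I$ of length at most $\Delta$, Cauchy–Schwarz and (7) give
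$$\int_I|v_k-1|\le\int_I(\sqrt{v_k}-1)^2+2\int_I|\sqrt{v_k}-1|\le\rho^2+2\rho\sqrt\Delta\le\Delta/8.$$
The same holds for $v_l$, so moving to a grid point loses at most $\Delta/4$.

This proves the claim. Write $r_k=r_{\theta^{(k)}}$ and $x^{(k)}=2\theta^{(k)}/\Delta$. By (1), the points $x^{(k)}$ satisfy the hypothesis of Lemma 2, with $x^{(1)}=0$.

Define

$$g=\sum_kc'_k\frac{r_k^{\otimes t}}{u^{\otimes t}},$$

with all norms of $g$ taken under $u^{\otimes t}$. The norm on the right of (8) is at least $\|g\|_1$.

**Step 3: an upper bound on $\|g\|_3$.** Put $w_k=Dr_k$. Since $D\le2/\Delta$, (7) gives $(\sqrt{w_k}-1)^2\le D\rho^2\le1$ pointwise. Hence $w_k\le4$, and

$$\|\theta^{(k)}\|^2=\mathbb E_u(w_k-1)^2\le9\rho^2.\tag{9}$$

Consequently,

$$\mathbb E_uw_k^3=1+3\mathbb E_u(w_k-1)^2+\mathbb E_u(w_k-1)^3\le1+54\rho^2.$$

The triangle inequality now gives $\|g\|_3\le Ke^{18t\rho^2}\le e^{19W}$.

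**Step 4: a lower bound on $\|g\|_2$.** Take $F=\sum_af_ax^a$ from Lemma 2. Since $D\le8M$, choosing $A_1$ large enough ensures $8\|F\|_\sigma^2\le e^{2W}$.

Let $m_a=\sum_kc'_k(x^{(k)})^a$. Then

$$\sum_af_am_a=\sum_kc'_kF(x^{(k)})\ge\tfrac34-\tfrac14=\tfrac12.$$

By Cauchy–Schwarz,

$$\sum_a\frac{m_a^2}{a!\,\sigma^{|a|}}\ge\frac1{4\|F\|_\sigma^2}\ge2e^{-2W}.$$

By (9), $\|x^{(k)}\|^2/\sigma\le9W/e$. So (3) and (7) bound the total contribution of degrees $|a|>t$ by

$$K^2\sum_{j>t}(9W/j)^j\le K^22^{-t}\le e^{-2W}.$$

For $j\le t$, we have $(t)_j\ge(t!)^{j/t}\ge(t/e)^j$, and hence $(t)_j(\Delta/2)^{2j}\ge\sigma^{-j}$. Identity (2) therefore yields $\|g\|_2^2\ge e^{-2W}$.

Finally, Cauchy–Schwarz gives $\|g\|_1\ge\|g\|_2^4/\|g\|_3^3\ge e^{-61W}$. By (8), the norm in the theorem is at least $e^{-61W}-e^{-98W}\ge e^{-62W}$. ∎

## A.3 Proofs for Sample Complexity

### A.3.1 Proof of Lemma 3

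For small $\epsilon$ we have $t\ge\Delta^{-7/4}$. Theorem 4 applies to distributions on the blocks after padding them with zeros. It says that the linear functional $\sum_jc_jp_j^{\otimes t}\mapsto c_1$ has $L^1$-dual norm at most $B$. By Hahn–Banach, every $\Delta$-separated family of at most $K$ distributions has the following property. For any chosen member, some statistic of $t$ choices, bounded by $B$ in absolute value, has mean $1$ under that member and mean $0$ under all the others.

Write $\nu=(\alpha_k,p_k)_k$ and $\nu'=(\alpha'_l,p'_l)_l$. Fix $k$, and let $p'_l$ be a type of $\nu'$ nearest to $p_k$ in KS distance. For $j\ne l$,

$$2\Delta\le D_{\rm KS}(p'_l,p'_j)\le2D_{\rm KS}(p_k,p'_j).$$

Thus both $\{p_j\}_j$ and $\{p_k\}\cup\{p'_j:j\ne l\}$ are $\Delta$-separated. Take a statistic isolating $p_k$ in each family, evaluate the two on disjoint sets of $t$ periods, and let $\Phi$ be their product.

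Then $|\Phi|\le B^2$. Its mean $G(p)$ under type $p$ equals $1$ at $p_k$. It vanishes at $p_j$ for $j\ne k$ and at $p'_j$ for $j\ne l$.

Let $Y$ be one further choice, and let $E$ be any set of blocks. Comparing the means of $\Phi\cdot(\mathbb 1_{\{Y\in E\}}-p'_l(E))$ under the two models gives

$$\alpha_k|p_k(E)-p'_l(E)|\le B^2\zeta.$$

Hence $D_{\rm KS}(p_k,p'_l)\le\frac12\|p_k-p'_l\|_1\le B^2\zeta/\epsilon\le\kappa$.

Comparing the means of $\Phi$ itself gives $|\alpha_k-\alpha'_lG(p'_l)|\le B^2\zeta$. Also,

$$|G(p'_l)-1|\le2tB^2\|p_k-p'_l\|_1\le4tB^4\zeta/\epsilon.$$

Therefore $|\alpha_k-\alpha'_l|\le\kappa$.

Since $2\kappa<\epsilon/2$, the map $k\mapsto l$ is injective. By symmetry, the two models have equally many types, so it is bijective. ∎

### A.3.2 Proof of Theorem 3

By discarding periods, we may assume $T\le\epsilon^{-2}$, since $e^\Lambda\le1/\eta$. With $t$ and $B$ as in Lemma 3, set

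$$\xi=\frac{\epsilon\eta}6,\qquad\zeta=\frac{\epsilon\eta}{10tB^4}.$$

*Merging items.* The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] states that an empirical distribution function from $n$ independent samples has uniform error above $\xi$ with probability at most $2e^{-2n\xi^2}$. Under our assumption on $N$, the error in Step 1 is thus at most $\xi$ with probability at least $1-\delta/2$. Condition on first-half data for which this holds.

There are $J\le2/\xi+1$ blocks. An unmarked block has empirical mass at most $\xi$, and so has mass at most $3\xi$ under $\sum_k\alpha_kq_k$. Its mass under each $q_k$ is therefore at most $3\xi/\epsilon=\eta/2$.

Merging into blocks and spreading out again thus moves each $q_k$ by at most $\eta/2$ in KS distance. Spreading preserves KS distances between distributions on blocks. It follows that the merged model $\nu$ has separation at least $\epsilon-\eta$, and so belongs to $\mathcal C$.

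*Selecting a model.* For two mixtures with equally many types,

$$\|P_\nu-P_{\nu'}\|_1\le\|\alpha-\alpha'\|_1+T\max_k\|p_k-p'_k\|_1.$$

Choose one member of $\mathcal C$ from each nonempty cell of a parameter grid of mesh $\zeta/(6(K+TJ))$. This gives a $\zeta/6$-net, so

$$\log|\mathcal N|\le CKJ\log(KTJ/\zeta).$$

The minimum distance inequality [Devroye and Lugosi, 2001, Theorem 6.3] states that the choice in Step 4 satisfies

$$\|P_{\hat\nu}-P_\nu\|_1\le3\min_{\nu'\in\mathcal N}\|P_{\nu'}-P_\nu\|_1+4\max_E|\hat P(E)-P_\nu(E)|.$$

There are at most $|\mathcal N|^2$ sets $E$. By Hoeffding's inequality, the maximum is at most $\zeta/8$ with probability at least $1-\delta/2$, once $N\ge C\zeta^{-2}\log(2|\mathcal N|/\delta)$. The quantities $K,J,T$ are bounded by powers of $1/\eta$, so our assumption on $N$ implies this condition.

We obtain $\|P_{\hat\nu}-P_\nu\|_1\le\zeta$, and Lemma 3 applies with $\kappa=\eta/2$. Adding the merging error $\eta/2$ completes the proof. ∎

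## A.4 Proof of Theorem 1

The hypotheses force $K\to\infty$ and $N\to\infty$ as $\epsilon\to0$. They also give $K\le N$ and $\log N\le\exp\sqrt{\log(1/\epsilon)}$.

*Lower bound.* Let $D=2^L$ be the largest dyadic number that is at most $\min\{M,(\log K)^{1/3}\}$. Then $D\ge2$ and $L\ge\Lambda/6$. Set $m=\lceil4\log(8N)/L\rceil$.

Since $L\le D\le(\log N)^{1/3}$, for small $\epsilon$ we have $m\ge D$ and $m+2\le5(\log N)/L$. Therefore

$$D\log(m+2)\le(\log K)^{1/3}\big(\sqrt{\log K}+\log5\big)\le\tfrac14\log K.$$

Theorem 2 applies, and its two models have at most $K^{1/4}$ types.

If $T\le2^{-15}/(m\epsilon^2)$, then $\|P_{\mu^+}-P_{\mu^-}\|_1\le1/(8N)$. The laws of the full data sets are then within total variation distance $1/16$. No output recovers both models, so no estimator can succeed on each with probability $2/3$. Hence

$$T^*>\frac{2^{-15}}{m\epsilon^2}\ge\frac{\Lambda}{C\epsilon^2\log N}.$$

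*Upper bound.* Let $C_1$ be the constant in Theorem 3, and take

$$\eta=\epsilon^3,\qquad\delta=\tfrac14,\qquad T=\Big\lceil\frac{2C_1\Lambda}{\epsilon^2\log N}\Big\rceil.$$

For small $\epsilon$, we have $T\ge\epsilon^{-9/5}$. The exponential factor in Theorem 3 is at most $\sqrt N$. So is the product of its other factors, provided the constant in Theorem 1 is large enough. Hence Theorem 3 applies.

Finally, any two distributions satisfy $\|p-q\|^2\le\|p-q\|_\infty\|p-q\|_1\le4D_{\rm KS}(p,q)$. Thus $\|\hat q_k-q_k\|\le2\epsilon^{3/2}<\epsilon$, and the output recovers the model. ∎

**Additional discussion.** Algorithm 1 outputs general probability vectors. If logit vectors are required, replace each $\hat q_k$ by any logit vector within $2\epsilon^{3/2}$ of it. One exists on the success event, and the error remains below $\epsilon$.

Theorem 1 also holds, with different constants, when the $N$ decision makers have arbitrary fixed types and $\alpha_k$ is the population share of type $k$.

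- For the upper bound, sample $\lfloor N^{1/3}\rfloor$ individuals with replacement. A repeat occurs with probability at most $N^{-1/3}$, so their histories can be coupled with independent draws from $P_\mu$ except with that probability. This changes $\log N$ only by a constant factor.
- For the lower bound, draw the types from $\alpha^\pm$ and condition on them. All nonzero weights are at least $\epsilon^{1/4}/2$, so by Hoeffding's inequality the corresponding realized shares are all at least $\epsilon$ with probability $1-o(1)$. An estimator for fixed populations would then decide whether $\theta^*$ is present with probability $2/3-o(1)$ under each model. This contradicts the total variation bound $1/16$.
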